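# On the Limits of Active Graph-based Semi-supervised Learning with Nearly Stieltjes Matrix Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Active graph-based semi-supervised learning (AG-SSL) chooses which nodes of a graph to label so that the other labels can be estimated accurately. Chen and Wei showed that with a Stieltjes regularization matrix, greedy sampling asymptotically attains a fraction $1-1/e$ of the optimal decrease in mean squared error. In this paper, we determine how much of this guarantee survives when the matrix is only within a spectral factor $\kappa$ of a Stieltjes matrix, as happens for vector-valued labels with anisotropic edge weights. For every $\kappa>1$, the fraction attained by greedy sampling can be arbitrarily small, and under the Small-Set Expansion Hypothesis no polynomial-time algorithm guarantees more than $1/(2\kappa)$. Sampling two nodes at a time asymptotically attains $1-e^{-1/(2\kappa)}$, so the best approximation factor lies between $2\kappa$ and $2\kappa+0.55$. For graph Laplacians with $2\times2$ edge weights of condition number at most $\kappa$, the best factor is $\Theta(\kappa)$ unless P = NP.

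## 1. Introduction

When labels are costly and a similarity graph on the examples is known, a learner can query a few nodes and infer the rest through a smoothness penalty. AG-SSL is the problem of choosing those nodes. Chen and Wei [1] studied quadratic penalties given by a Stieltjes matrix, that is, a positive semidefinite matrix with no positive entry off the diagonal. They proved that the mean squared error (MSE) is supermodular in the sampled set, so the classical greedy guarantee [2] applies. Noiseless versions appear in [3, 4, 5]. Vector-valued labels were left as future work in [1].

Much less is known outside the Stieltjes class. Guarantees based on approximate supermodularity [6, 7] degrade with the conditioning of the covariance or with the signal-to-noise ratio. Supermodularity already fails for diagonally dominant matrices [8, 9]. In the closest work, Jain, Seth and Tomar [10] show that it holds for all lists of repeated measurements exactly when the matrix is Stieltjes up to sign changes. For a relative dominance margin $\zeta$ they obtain the fraction $1-e^{-\zeta/(1+\zeta)}$, which vanishes with $\zeta$. They also show that greedy selection can fail on a restricted list of three measurements. These results leave open what happens arbitrarily close to the Stieltjes class, and what other algorithms can achieve.

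In this paper we answer both questions for matrices within a spectral factor $\kappa$ of a Stieltjes matrix. This family contains the matrix-weighted Laplacians used for vector-valued signals [11]. For every $\kappa>1$, the algorithm of [1] has no positive guarantee, even for two-dimensional labels and nearly isotropic edge weights (Theorem 7). An inequality for pairs of nodes survives, however, and gives a guarantee independent of the graph, the noise and the label dimension (Corollary 3). Under the Small-Set Expansion Hypothesis (SSEH) [12], its approximation factor is optimal up to an additive $0.55$ (Theorem 8). The best factor then jumps from at most $e/(e-1)\approx1.58$ at $\kappa=1$ to at least $2$ as soon as $\kappa>1$. Linear growth in $\kappa$ follows from P ≠ NP alone (Theorem 9).

## 2. Problem formulation

Let $\mathcal V$ be a set of $n$ nodes, where node $v$ has a label $x_v\in\mathbb R^d$. We write $\preceq$ for the positive semidefinite order and $\|x\|_W^2=x^TWx$. Node subscripts on a matrix select $d\times d$ blocks.

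The model is that of [1] when $d=1$. The labels have the possibly improper prior $p(x)\propto\exp(-\frac12x^T\Omega_0x)$. Sampling $v$ reveals $y_v=x_v+\nu_v$, with independent noise $\nu_v\sim\mathcal N(0,\sigma^2I_d)$. After sampling a set $S$, the posterior precision, covariance and MSE are

$$\Omega(S)=\Omega_0+\sigma^{-2}\operatorname{diag}(\mathbf 1_S)\otimes I_d,\qquad \Sigma(S)=\Omega(S)^{-1},\qquad f(S)=\operatorname{tr}\Sigma(S).$$

As in [1], $\Omega(S)$ is assumed invertible for nonempty $S$. The function $f$ decreases as nodes are added.

For a budget $2\le s\le n$, let $S^*$ minimize $f$ over sets of size $s$, and let $S_1^*$ minimize it over singletons. The fraction of the optimal decrease attained by $S$ is

$$\rho(S)=\frac{f(S_1^*)-f(S)}{f(S_1^*)-f(S^*)}.$$

An algorithm that always achieves $\rho\ge\alpha$ with $s$ samples has *approximation factor* $1/\alpha$. The *single-node greedy* algorithm of [1] repeatedly adds the node that minimizes $f$. It achieves $\rho\ge1-(1-1/s)^{s-1}$ when $d=1$ and $\Omega_0$ is Stieltjes.

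We call $\Omega_0$ *$\kappa$-Stieltjes* if some Stieltjes matrix $M$ satisfies

$$M\otimes I_d\preceq\Omega_0\preceq\kappa\,M\otimes I_d.\tag{1}$$

The case $\kappa=1$ reduces to [1]. Our lower bounds use two subclasses.

**Scalar class.** Here $d=1$, and (1) holds with $M$ the Laplacian of a connected graph.

**Vector class.** Here $d=2$ and
$$x^T\Omega_0x=\sum_{uv\in\mathcal E}\|x_u-x_v\|^2_{W_{uv}}$$
on a connected graph, where every weight $W_{uv}\succ0$ has condition number at most $\kappa$. Then (1) holds for the Laplacian with weights $\lambda_{\min}(W_{uv})$.

## 3. Main Results

### 3.1 Properties of objective function

Call a matrix *pairwise* if it equals $\sum_ia_ia_i^T$, where each $a_i$ has one or two nonzero entries. These are the matrices of factor width at most two [13]. The following facts are known, and we include a short proof.

**Lemma 1.** *A positive definite Stieltjes matrix is pairwise. If $M\succ0$ is pairwise, then so is $((M^{-1})_{TT})^{-1}$ for every nonempty index set $T$.*

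*Proof.* A positive definite Stieltjes matrix $M$ has an entrywise non-negative inverse [14], so $p=M^{-1}\mathbf 1$ is positive. Comparing coefficients gives
$$x^TMx=\sum_{u<v}|M_{uv}|\,p_up_v\Big(\frac{x_u}{p_u}-\frac{x_v}{p_v}\Big)^2+\sum_u\frac{x_u^2}{p_u}.$$

The matrix in the second claim arises by minimizing $x^TMx$ over the variables outside $T$, one at a time. Write the terms containing $x_v$ as $(\alpha_ix_v+\beta_i)^2$, where each $\beta_i$ is a multiple of one other variable. By Lagrange's identity, the minimum of their sum over $x_v$ is
$$\sum_{i<j}(\alpha_i\beta_j-\alpha_j\beta_i)^2\Big/\sum_i\alpha_i^2,$$
which is again pairwise. ∎

Let $\delta_T(S)=f(S)-f(S\cup T)$. Supermodularity bounds this decrease by $|T|$ times the best decrease from one node. The next theorem is its replacement.

**Theorem 2.** *Suppose that (1) holds with $M$ Stieltjes or pairwise. For disjoint nonempty sets $S$ and $T$,*
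$$\delta_T(S)\le\kappa\,|T|\max_{U\subseteq T,\ |U|\le2}\delta_U(S).$$

*Proof.* Put $M(S)=M+\sigma^{-2}\operatorname{diag}(\mathbf 1_S)$. Then (1) also holds for $M(S)$ and $\Omega(S)$, so $M(S)$ is positive definite and pairwise. Define
$$K=\Sigma(S)_{TT}+\sigma^2I,\qquad H=(M(S)^{-1})_{TT}+\sigma^2I.$$
The matrix $K$ is the covariance of $y_T$ given $y_S$, and
$$\kappa^{-1}H\otimes I_d\preceq K\preceq H\otimes I_d.\tag{2}$$

The matrix $H$ is the covariance of $y_T$ in the scalar model with precision form $x^TM(S)x+\sigma^{-2}\sum_{v\in T}(y_v-x_v)^2$. This form is pairwise. Lemma 1 therefore gives $H^{-1}=\sum_ia_ia_i^T$, where $a_i$ is supported on a set $U_i\subseteq T$ of size at most two. As in Foster's theorem on effective resistances [15], the numbers $p_i=a_i^THa_i$ satisfy
$$\sum_ip_i=\operatorname{tr}(HH^{-1})=|T|.$$

Let $B=\Sigma(S)_{\mathcal VT}$. Gaussian conditioning and the left side of (2) give
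$$\delta_T(S)=\operatorname{tr}(BK^{-1}B^T)\le\kappa\sum_i\|B(a_i\otimes I_d)\|_F^2.$$
By the right side of (2), the statistic $(a_i\otimes I_d)^Ty_T$ has conditional covariance at most $p_iI_d$. Observing it alone thus lowers the MSE by at least $\|B(a_i\otimes I_d)\|_F^2/p_i$. It is a function of $y_{U_i}$, so this quantity is at most $\delta_{U_i}(S)$. Hence $\delta_T(S)\le\kappa\sum_ip_i\,\delta_{U_i}(S)$. ∎

### 3.2 Pair-greedy AG-SSL algorithm

Theorem 2 leads to Algorithm 1, which needs neither $M$ nor $\kappa$.

> **Algorithm 1: Pair-greedy AG-SSL**
>
> **Input:** $\Omega_0$, $\sigma$, budget $s$. **Output:** sampling set $S$.
>
> 1. Set $S=S_1^*$.
> 2. While $|S|\le s-2$, add the two unsampled nodes $u,v$ that minimize $f(S\cup\{u,v\})$.
> 3. If $|S|=s-1$, add the best remaining node.

**Corollary 3.** *Under the assumptions of Theorem 2, Algorithm 1 achieves*
$$\rho\ge1-\Big(1-\frac1{\kappa s}\Big)^{\lfloor(s-1)/2\rfloor}\longrightarrow1-e^{-1/(2\kappa)}\quad\text{as }s\to\infty.$$
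*For each fixed $\kappa$, the approximation factor $2\kappa+0.55$ is achievable in polynomial time.*

*Proof.* In any round of step 2, take $T=S^*\setminus S$. Monotonicity gives $f(S)-f(S^*)\le\delta_T(S)$. By Theorem 2, the round removes at least a fraction $1/(\kappa s)$ of this gap. Iterating as in [2] proves the bound.

For $t=1/(2\kappa)\le1/2$,
$$\frac1{1-e^{-t}}=\frac12+\frac12\coth\frac t2\le\frac1t+\frac12+\frac t{12}<2\kappa+0.55.$$
So Algorithm 1 has the stated factor once $s$ exceeds a constant depending on $\kappa$. Exhaustive search handles smaller budgets. ∎

Since $\delta_U(S)=\operatorname{tr}[(\Sigma(S)_{UU}+\sigma^2I)^{-1}(\Sigma(S)^2)_{UU}]$, it suffices to maintain $\Sigma(S)$ and $\Sigma(S)^2$ by low-rank updates. For fixed $d$, a round then takes $O(n^2)$ operations.

### 3.3 Construction of worst-case instances

Fix $\kappa>1$. Hard instances are easier to design when only one label matters and only some nodes can be sampled. We first show that the model of Section 2 can simulate both restrictions.

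A *grounded Laplacian* is obtained from the Laplacian of a connected graph by deleting the rows and columns of one node $o$, the *ground*. A *template* is a positive definite matrix $Q$ of one of two kinds:

- A scalar template has $d=1$ and $M\preceq Q\preceq\kappa M$ for a grounded Laplacian $M$.
- A vector template is a grounded Laplacian with $2\times2$ weights of condition number at most $\kappa$.

Its nodes are divided into a *visible* set $\mathcal P$ and *hidden* nodes, one of which is the *target* $z$. For $\xi\sim\mathcal N(0,Q^{-1})$ and $T\subseteq\mathcal P$, define
$$g(T)=\operatorname{tr}\operatorname{cov}(\xi_z)-\operatorname{tr}\operatorname{cov}(\xi_z\mid\xi_T).$$
Let $\Lambda=\max\{\|Q\|,\|Q^{-1}\|\}$. We will sometimes also require
$$\operatorname{tr}\operatorname{cov}(\xi_z-\xi_v)>\operatorname{tr}\operatorname{cov}(\xi_z)\quad\text{for all }v\in\mathcal P.\tag{3}$$

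**Lemma 4.** *Given a template, an integer $r\ge1$ and $\eta>0$, one can construct a number $c>0$ and an instance in the corresponding class, containing the nodes $\mathcal P\cup\{o\}$, such that*
$$\big|\,c\,[f(\{o\})-f(S)]-g(S\cap\mathcal P)\,\big|\le\eta\quad\text{whenever }o\in S,\ |S|\le r.\tag{4}$$
*Its size is polynomial in $r$, $1/\eta$, $\Lambda$ and the order of $Q$. If (3) holds, a possibly larger instance satisfies (4) and has $\{o\}$ as its unique best singleton.*

*Proof.* Let $N$ be a large integer. Replace each node $v$ by a cluster of $n_v$ copies, where $n_z=N^3$, $n_v=N^2$ for the other hidden nodes, and $n_v=1$ on $\mathcal P\cup\{o\}$. Let $\bar x_v$ be the cluster mean. Put $\xi_v=\bar x_v-x_o$, and $w_i=x_i-\bar x_v$ for each copy $i$ of $v$. Define
$$x^T\Omega_0x=\xi^TQ\xi+N^{-1}\|w\|^2,\qquad\sigma^2=1/N,\qquad c=N^{-3}.$$

We first check membership in the class. For any weight $W$ and distinct clusters $u,v$,
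$$\frac1{n_un_v}\sum_{i\in u,\,j\in v}\|x_i-x_j\|_W^2=\|\bar x_u-\bar x_v\|_W^2+\frac1{n_u}\sum_{i\in u}\|w_i\|_W^2+\frac1{n_v}\sum_{j\in v}\|w_j\|_W^2.$$
Within a cluster $v$, we have $\sum_{i<j}\|x_i-x_j\|_W^2=n_v\sum_i\|w_i\|_W^2$. So for a vector template, $\Omega_0$ is the Laplacian with weights $W_{uv}/(n_un_v)$ between clusters and $(I/N-Q_{vv}/n_v)/n_v$ inside a hidden cluster $v$. The latter have condition number at most $(1-\Lambda/N)^{-1}\le\kappa$ for large $N$. For a scalar template, the same computation applied to $M$ gives a Laplacian $L$ with $L\preceq\Omega_0\preceq\kappa L$.

Under the prior, $x_o$ is flat, while $\xi\sim\mathcal N(0,Q^{-1})$ and the deviations of the different clusters are independent. The deviations in cluster $v$ have covariance $N(I-\mathbf 1\mathbf 1^T/n_v)\otimes I_d$. They sum to zero, so
$$f(S)=\operatorname{tr}\operatorname{cov}(w\mid y_S)+\sum_vn_v\operatorname{tr}\operatorname{cov}(\bar x_v\mid y_S).\tag{5}$$
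Because $x_o$ is flat, $y_S$ carries information about $(\xi,w,\nu)$ only through differences of samples.

Suppose $o\in S$ and $|S|\le r$. Conditioning changes $\operatorname{cov}(w)$ by a matrix of rank at most $rd$ and norm at most $N$. Hence the first term of (5) is $\operatorname{tr}\operatorname{cov}(w)-O(rN)$. Since $\bar x_v=y_o+\xi_v-\nu_o$, each term with $v\ne z$ is $O(\Lambda N^2)$.

For $v=z$, we must estimate $\xi_z-\nu_o$ from the differences $y_i-y_o$. A visible node $v$ gives $\xi_v+\nu_v-\nu_o$. A copy $i$ of a hidden node $v$ gives, after rescaling,
$$N^{-1/2}w_i+N^{-1/2}(\xi_v+\nu_i-\nu_o).$$
Compare these variables with $\xi_z$, $\xi_{S\cap\mathcal P}$ and independent standard Gaussians. The two joint covariances differ entrywise by $O(\Lambda N^{-1/2})$, and the second has eigenvalues at least $1/\Lambda$. They therefore agree up to a factor $1\pm O(r\Lambda^2N^{-1/2})$ in the semidefinite order, and so do their Schur complements. Thus
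$$c\,[f(S)-\operatorname{tr}\operatorname{cov}(w)]$$
is within $\eta/2$ of $\operatorname{tr}\operatorname{cov}(\xi_z\mid\xi_{S\cap\mathcal P})$ for polynomially large $N$. This proves (4).

Finally, (5) gives $c\,[f(\{u\})-\operatorname{tr}\operatorname{cov}(w)]\ge\operatorname{tr}\operatorname{cov}(\bar x_z-x_u)$ for every node $u$. The right side equals $\operatorname{tr}\operatorname{cov}(\xi_z-\xi_u)$ for visible $u$, and is at least $N/2$ for a hidden copy. For $u=o$, the left side tends to $\operatorname{tr}\operatorname{cov}(\xi_z)$. The last claim follows from (3). ∎

Lemma 4 transfers hardness as follows. Suppose an algorithm guarantees $\rho\ge\alpha$, and run it with $s=k+1$ and $r=k+2$. Its output satisfies
$$f(S\cup\{o\})\le f(S)\le(1-\alpha)f(\{o\})+\alpha f(S^*).$$
By (4), the set $S\cap\mathcal P$ has at most $k+1$ elements and
$$g(S\cap\mathcal P)\ge\alpha\max_{|T|\le k}g(T)-2\eta.\tag{6}$$

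The proof in [1] rests on all covariances being non-negative. The next lemma shows that arbitrarily slight anisotropy can reverse a covariance completely. It writes $-I$ as a product of positive definite matrices, a possibility that goes back to Ballantine [16].

**Lemma 5.** *For some $\ell$, there is a grounded Laplacian on nodes $0,\dots,\ell$, with $2\times2$ weights of condition number less than $\kappa$, whose Gaussian field satisfies $\operatorname{cov}(\xi_0)=I$ and $\operatorname{cov}(\xi_\ell,\xi_0)=-2^{-\ell}I$.*

*Proof.* For $\ell\ge5$, let $R$ be the rotation by $2\pi/\ell$. Let $D=\operatorname{diag}(a,1/a)$, where $a>1$ solves
$$a+1/a=2\cos(\pi/\ell)/\cos(2\pi/\ell).$$
Then $RD$ has determinant $1$ and trace $2\cos(\pi/\ell)$. Its eigenvalues are $e^{\pm i\pi/\ell}$, so $(RD)^\ell=-I$. The symmetric matrices $G_j=\frac12R^{1-j}DR^{j-1}$ therefore satisfy
$$G_\ell\cdots G_1=2^{-\ell}R^{-\ell}(RD)^\ell=-2^{-\ell}I.$$

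Take the precision form $\|\xi_0\|^2+\sum_{j=1}^\ell\|\xi_j-G_j\xi_{j-1}\|^2$. It describes a Gauss–Markov chain with the required covariances. Expanding, it equals
$$\sum_{j=1}^\ell\|\xi_j-\xi_{j-1}\|_{G_j}^2+\sum_{j=0}^\ell\|\xi_j\|_{V_j}^2,\qquad V_j=I-G_j-G_{j+1}+G_{j+1}^2,$$
where $G_0=G_{\ell+1}=0$. This is a path with weights $G_j$ whose nodes are joined to the ground with weights $V_j$. As $\ell\to\infty$ we have $a\to1$, so all weights become uniformly close to one of $\frac14I$, $\frac12I$, $\frac34I$. ∎

With both signs available, the target's covariance with the visible nodes can be prescribed.

**Lemma 6.** *Let $1\le\kappa'<\kappa$ and $M\preceq P\preceq\kappa'M$, where $M$ is a scalar grounded Laplacian of order $m$. For $K=P^{-1}$ and $b\in\mathbb R^m$, put*
$$q(T)=b_T^T(K_{TT})^{-1}b_T.$$
*For every $\eta>0$, there are a number $c'>0$ and a scalar template with $\mathcal P=\{1,\dots,m\}$ such that (3) holds and $|c'g(T)-q(T)|\le\eta$ for all $T$. If $\kappa'=1$, there is also such a vector template. For fixed $\kappa,\kappa'$, the order of the template, $\Lambda$ and $c'$ are polynomially bounded in $m,\|P\|,\|K\|,\|b\|$ and $1/\eta$.*

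*Proof.* Let $\epsilon>0$ be small. For the scalar template, add one hidden node $z$ and set
$$Q^{-1}=\begin{pmatrix}K&\epsilon b\\ \epsilon b^T&1\end{pmatrix}.$$
Then $g=\epsilon^2q$. With $t=\epsilon\sqrt{b^TPb}$, the matrix $Q^{-1}$ lies between $(1-t)(K\oplus1)$ and $(1+t)(K\oplus1)$. So the grounded Laplacian $M'=(M\oplus1)/(1+t)$ satisfies
$$M'\preceq Q\preceq\kappa'\tfrac{1+t}{1-t}M'\preceq\kappa M'$$
for small $\epsilon$.

For the vector template, let $Q_0$ be the direct sum of $M\otimes I_2$ and the chain of Lemma 5. The chain is hidden, and its node $0$ is the target. Put $h=Mb$. If $h_v>0$, join $v$ to node $0$ of the chain with weight $\epsilon h_vI$. If $h_v<0$, join $v$ to node $\ell$ of the chain with weight $\epsilon2^\ell|h_v|I$.

The result is $Q=Q_0+\epsilon E$, and $Q^{-1}=Q_0^{-1}-\epsilon Q_0^{-1}EQ_0^{-1}+O(\epsilon^2)$. By Lemma 5, the $(v,z)$ block of $-EQ_0^{-1}$ is $h_vI$ for every visible $v$. Hence
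$$\operatorname{cov}(\xi_{\mathcal P},\xi_z)=\epsilon\,b\otimes I_2+O(\epsilon^2),\qquad\operatorname{cov}(\xi_{\mathcal P})=K\otimes I_2+O(\epsilon),$$
which gives $g=2\epsilon^2q+O(\epsilon^3)$. Rounding the chain weights to rational matrices with relative error $\epsilon^3$ preserves this estimate.

In both cases $\operatorname{cov}(\xi_v,\xi_z)=O(\epsilon)$, so (3) holds for small $\epsilon$. All implied constants are polynomial in the listed quantities, so an inverse polynomial $\epsilon$ suffices. ∎

### 3.4 Failure of single-node greedy sampling

We now plant two strongly correlated nodes whose difference is informative. Such cancelling pairs are a known obstruction for signed models [8]. Lemmas 4–6 realize one arbitrarily close to an ordinary Laplacian, with every node available for sampling.

**Theorem 7.** *Let $\kappa>1$, $r\ge s\ge3$ and $\eta>0$. Both the scalar class and the vector class contain an instance with budget $s$ on which the first $r$ nodes chosen by single-node greedy sampling have $\rho\le\eta$.*

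*Proof.* For $0<t<1$, take
$$K=\begin{pmatrix}1&1-t\\1-t&1\end{pmatrix}\oplus I_r,\qquad b=(1,-1,2,\dots,2)^T.$$
Then $K^{-1}$ is a grounded Laplacian. Each of the last $r$ nodes, which we call decoys, contributes $4$ to $q$. Nodes $1$ and $2$ contribute $1$ when only one is present, and $2/t$ together.

Lemma 6 with $\kappa'=1$, followed by Lemma 4, gives an instance in either class whose unique best singleton is $\{o\}$. In this instance, a fixed positive multiple of $f(\{o\})-f(S)$ is within $1$ of $q(S\cap\mathcal P)$ whenever $o\in S$ and $|S|\le r$.

Greedy sampling starts with $o$. Suppose it has since chosen $j$ decoys. Another decoy brings the scaled decrease to at least $4j+3$, while any other node brings it to at most $4j+2$. So it chooses only decoys and ends with a scaled decrease of at most $4r$. The set $\{o,1,2\}$ achieves at least $2/t-1$. Hence $\rho\le4r/(2/t-1)$, which is at most $\eta$ for small $t$. ∎

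### 3.5 Lower bounds for all efficient algorithms

We use the following form of SSEH [12]. For every $\eta>0$ there is $\beta>0$ for which the following problem is NP-hard. The input is the normalized adjacency matrix $A$ of a regular graph on $m$ nodes, so $A$ is symmetric and stochastic. With $k=\beta m$, one must distinguish:

- **Yes:** some set $T$ of size $k$ has $\mathbf 1_T^TA\mathbf 1_T\ge(1-\eta)k$.
- **No:** every set $T$ of size $k$ has $\mathbf 1_T^TA\mathbf 1_T\le\eta k$.

A randomized form of this hypothesis was recently used to obtain a condition-number barrier for sparse least squares [17]. Here the parameter is the distance to the Stieltjes class, and we obtain the leading constant.

**Theorem 8.** *Assume SSEH and P ≠ NP, and fix $\kappa>1$. No polynomial-time algorithm guarantees $\rho\ge\alpha$ on the scalar class for a constant $\alpha>1/(2\kappa)$. None does so on the vector class for a constant $\alpha>1/2$.*

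*Proof.* Fix rational numbers $0<\gamma<1$ and $1\le\kappa'<\kappa$. Define
$$\hat A=\begin{pmatrix}0&A\\A&0\end{pmatrix},\qquad b=\begin{pmatrix}\mathbf 1\\-\mathbf 1\end{pmatrix},\qquad M=I-\gamma\hat A,\qquad P=M\big(I+(\kappa'-1)\hat A^2\big).$$
Then $M$ is a grounded Laplacian and $M\preceq P\preceq\kappa'M$. The norms of $P$ and $K=P^{-1}$ are bounded by constants. For a set $U$, let $\mu$ agree with $b$ on $U$ and vanish elsewhere. The Cauchy–Schwarz inequality and the identity $q(U)=\min\{x^TPx:x_U=b_U\}$ give
$$\frac{|U|^2}{\mu^TK\mu}\le q(U)\le\mu^TP\mu.\tag{7}$$
Below, implied constants depend only on $\gamma$ and $\kappa'$. We may assume that $k$ is large.

In the Yes case, let $U$ consist of both copies of $T$. Then $\|\mu\|^2=2k$ and $\mu^T(I+\hat A)\mu\le2\eta k$. We have $K=\varphi(\hat A)$ for
$$\varphi(\lambda)=\frac1{(1-\gamma\lambda)(1+(\kappa'-1)\lambda^2)}.$$
This function is Lipschitz on $[-1,1]$, so $K\preceq\varphi(-1)I+O(1)(I+\hat A)$. By (7),
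$$q(U)\ge2k\,\big[(1+\gamma)\kappa'-O(\eta)\big].\tag{8}$$

In the No case, let $U$ be any set with $|U|\le2k+1$. If $X$ and $X'$ are node sets of size at most $k/2$, their projections to the original graph lie in a common set of size $k$. Hence $\mathbf 1_X^T\hat A\mathbf 1_{X'}\le2\eta k$.

The vector $\hat A\mathbf 1_U$ has entries in $[0,1]$ that sum to $|U|$. So the set $Y$ where it exceeds $\sqrt\eta$ has size $O(k/\sqrt\eta)$. Split $U$ into $O(1)$ pieces and $Y$ into $O(1/\sqrt\eta)$ pieces, each of size at most $k/2$. This gives
$$\|\hat A\mu\|^2\le\|\hat A\mathbf 1_U\|^2\le\sqrt\eta\,|U|+\mathbf 1_Y^T\hat A\mathbf 1_U=O(\sqrt\eta\,k).$$
The matrix $P-I$ is $\hat A$ times a matrix of norm at most $2\kappa'$. By (7),
$$q(U)\le\|\mu\|^2+2\kappa'\|\mu\|\,\|\hat A\mu\|\le2k+1+O(\eta^{1/4}k).\tag{9}$$

Choose $\gamma$ and $\kappa'$ with $\alpha(1+\gamma)\kappa'>1$, taking $\kappa'=1$ for the vector class. For small $\eta$ and large $k$, $\alpha$ times the bound (8) exceeds the bound (9) by at least $1$. Apply Lemmas 6 and 4 with sufficiently small inverse polynomial errors, and run the algorithm with budget $2k+1$. By (6), the visible part of its output violates (9) in the Yes case. It cannot do so in the No case. Evaluating $q$ therefore distinguishes the cases in polynomial time. ∎

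For the vector class, Theorem 8 does not improve as $\kappa$ grows. Our last result supplies that dependence without SSEH. It uses strongly anisotropic edges as rigid bars, in the spirit of Kyng and Zhang's encoding of linear systems by trusses [18].

We need two published facts. First, there is $\beta>0$ for which the following is NP-hard [19]: given triples on $m=3k$ elements, with each element in at most three triples, distinguish whether $k$ disjoint triples exist or at most $(1-\beta)k$ do. Second, for all large $m$ one can construct in polynomial time a bounded-degree graph on $m$ nodes whose Laplacian spectral gap is bounded below by a positive constant [20].

**Theorem 9.** *There is an absolute constant $C$ such that, for each fixed $\kappa>C$, no polynomial-time algorithm guarantees $\rho\ge C/\kappa$ on the vector class unless P = NP.*

*Proof.* We may assume that $\kappa$ is an integer, that $m$ is large and that every element lies in a triple. All implied constants are absolute.

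*Linear equations.* Let $J$ be the signed node–edge incidence matrix of such an expander on the elements. Introduce input variables $\theta$ and $\phi_e$, one $\phi_e$ per edge. For each triple $\tau$, define
$$a_\tau=\sum_{i\in\tau}\big(\theta+(J\phi)_i\big).\tag{10}$$
This is a signed sum of $O(1)$ inputs. It can be computed with $O(1)$ new variables by equations of the form $v_1+v_2=2v_3$, in which the constant $0$ may appear. A sum $v=v_1+v_2$ uses $v_1+v_2=2v_3$ and $v+0=2v_3$. A negation $v=-v_1$ uses $v+v_1=2\cdot0$. Give each triple its own such computation.

*The template.* Let $u=(1,1)^T$ and $u'=(1,-1)^T$. A *bar* in direction $p$ is an edge of weight $I+(\kappa-1)pp^T/\|p\|^2$. Create a node for each variable, with the ground representing $0$. For each equation $v_1+v_2=2v_3$, create a node $j$ and add the following bars, omitting any loop at the ground:

- from $j$ to $v_1,v_2,v_3$, in directions $e_1,e_2,u$ respectively;
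- from $v_1$ and from $v_2$ to the ground, in direction $u'$.

Join a new target $z$ to $\theta$ by $m$ parallel bars in direction $u$, and to the ground by an edge of weight $\kappa mI$. Merging parallel edges keeps condition numbers at most $\kappa$. The visible nodes are the $a_\tau$. The graph is connected and all weights are at least $I$, so $\Lambda$ is polynomial in $m$.

Call $[v]=u^T\xi_v/2$ the value of a variable. The residual $[v_1]+[v_2]-2[v_3]$ of an equation equals
$$e_1^T(\xi_{v_1}-\xi_j)+e_2^T(\xi_{v_2}-\xi_j)-u^T(\xi_{v_3}-\xi_j)-\tfrac12u'^T\xi_{v_1}+\tfrac12u'^T\xi_{v_2}.$$
Hence the energy of its bars, meaning their contribution to $\xi^TQ\xi$, is at least a constant times $\kappa$ times the squared residual. Conversely, for numbers with $v_1+v_2=2v_3$, take $\xi_{v_i}=v_iu$ and $\xi_j=(v_1,v_2)^T$. The difference across each bar is then orthogonal to its direction, so the energy is $O(v_1^2+v_2^2)$, independently of $\kappa$.

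For a visible set $T$, define the symmetric $2\times2$ matrix $F_T$ by letting $p^TF_Tp$ be the least energy of all bars subject to $\xi_z=p$ and $\xi_T=0$. Then $\operatorname{cov}(\xi_z\mid\xi_T)=(\kappa mI+F_T)^{-1}$. Setting all labels except $\xi_z$ to zero shows
$$0\preceq F_\varnothing\preceq F_T\preceq\kappa mI,\qquad u'^TF_Tu'\le2m.$$
Integrating the derivative of $\operatorname{tr}(\kappa mI+F)^{-1}$ along the segment from $F_\varnothing$ to $F_T$ gives
$$\tfrac14\operatorname{tr}(F_T-F_\varnothing)\le(\kappa m)^2g(T)\le\operatorname{tr}(F_T-F_\varnothing).\tag{11}$$

*Sets that miss many elements.* Suppose the triples in $T$ leave uncovered a set $Z$ containing a constant fraction of the elements. The vector $(m/|Z|)\mathbf 1_Z-\mathbf 1$ sums to zero and has squared norm $O(m)$. By the spectral gap, it equals $J\phi$ for some $\phi$ with $\|\phi\|^2=O(m)$. Take this $\phi$ and $\theta=1$, and solve all the equations exactly. By (10), $a_\tau=0$ for $\tau\in T$.

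Each $\phi_e$ enters at most six computations. So the labels described above, with $\xi_z=u$, have total bar energy $O(m)$. It follows that $\operatorname{tr}F_T=O(m)$. In particular, $\operatorname{tr}F_\varnothing=O(m)$.

*Perfect matchings.* Suppose the triples in $T$ partition the elements. Take any labels with $\xi_z=u$ and $\xi_T=0$. Evaluated at the values of the variables, the two sides of (10) differ by a combination of the residuals belonging to $\tau$, with bounded coefficients. Sum over $\tau\in T$, using $[a_\tau]=0$ and $\mathbf 1^TJ=0$. Then $m[\theta]$ is such a combination of $O(m)$ residuals.

By Cauchy–Schwarz, the bars of the equations have energy at least a constant times $\kappa m[\theta]^2$. The bars at $z$ have energy at least $2\kappa m(1-[\theta])^2$. Hence $\operatorname{tr}F_T\ge c_0\kappa m$ for an absolute constant $c_0>0$.

*The gap.* If $k$ disjoint triples exist and $\kappa$ is large, (11) gives a set of size $k$ with $(\kappa m)^2g(T)\ge c_0\kappa m/8$.

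In the other case, take any family of at most $k+1$ triples. A maximal disjoint subfamily has $i\le(1-\beta)k$ members, and every other triple meets it. The family thus covers at most $3i+2(k+1-i)\le m-\beta k+2$ elements. So $(\kappa m)^2g(T)=O(m)$ whenever $|T|\le k+1$.

The two cases differ by a factor proportional to $\kappa$. Lemma 4 with $\eta=(\kappa m)^{-2}$ and inequality (6) complete the proof. ∎

## 4. Comparison of Guarantees

Table 1 collects the bounds. The lower bounds hold at any prescribed noise level, because multiplying $\Omega_0$ and $\sigma^{-2}$ by the same number leaves $\rho$ unchanged.

**Table 1.** Worst-case fraction $\rho$ for large budgets.

| Regularizer | Single-node greedy | Algorithm 1 | Limit for polynomial time |
|---|---|---|---|
| Stieltjes | $\ge1-1/e$ [1] | $\ge1-e^{-1/2}$ | not studied here |
| Scalar class, $\kappa>1$ | $0$ | $\ge1-e^{-1/(2\kappa)}$ | $1/(2\kappa)$ under SSEH |
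| Vector class, $\kappa>1$ | $0$ | $\ge1-e^{-1/(2\kappa)}$ | $1/2$ under SSEH; $C/\kappa$ if P ≠ NP |

Symmetric diagonally dominant matrices with non-negative diagonal are pairwise. Corollary 3 therefore gives them the asymptotic fraction $1-e^{-1/2}\approx0.39$ with no dominance margin, a regime in which the guarantee of [10] tends to zero.

Like the guarantee in [1], our bounds concern the decrease in MSE. Condition (1) determines $f$ itself up to a factor $\kappa$ but does not control its differences. In the instances of Theorems 7 and 8, the optimal decrease is small relative to $f$. These instances are also large and have widely varying weights, so we make no claim about typical data.

## 5. Conclusion

This paper showed that the greedy guarantee for Stieltjes regularization extends to no spectral neighborhood of that class. Under SSEH, no efficient algorithm restores the fraction $1-1/e$, even for two-dimensional labels with nearly isotropic edge weights. Greedy sampling of pairs retains a guarantee whose approximation factor is, under the same hypothesis, within an additive $0.55$ of the best possible for $\kappa$-Stieltjes matrices. It remains open whether the factor $2\kappa$ can be approached for every $\kappa$, and what the leading constant is for matrix-weighted Laplacians.
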